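# Adaptation and learning under subspace constraints over arbitrary networks: Stability analysis and optimal error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the adapt-then-combine strategy for networks whose parameter vectors must jointly lie in a given subspace. Its mean-square error is known to be $O(\mu)$ for small step-sizes $\mu$, provided the topology carries a combination matrix whose powers converge to the projector onto the subspace. Sparse networks often carry no such matrix. We remove this hypothesis by letting the combination weights vary periodically, without adding links, state variables, or message entries. On every strongly connected network and for every subspace, the error can be made $O(\mu)$ at all but a fraction $O(\sqrt\mu)$ of the iterations. When accuracy is required at every iteration, we obtain $O(\mu^{2/(\lambda+2)})$ up to a logarithm, where the integer $\lambda$ is at most logarithmic in the diameter. The case $\lambda=0$ gives $O(\mu)$ and strictly contains the networks covered previously. A converse shows that the exponent is optimal for generic subspaces on vertex-transitive networks. On a ring with a generic $P$-dimensional subspace, $P\ge2$, the optimal error is $\Theta(\mu^{2/(1+\lceil\log_2P\rceil)})$.

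## I. Introduction

In multitask inference, each of $N\ge2$ agents learns its own parameter vector from streaming data, and cooperates with its neighbors because these vectors are related. Nassif, Vlaski, and Sayed [1] describe the relation by a subspace. Agent $k$ has a cost $J_k(w_k)$ with $w_k\in\mathbb R^{M_k}$. Writing $w=\mathrm{col}\{w_1,\dots,w_N\}\in\mathbb R^M$, the network seeks

$$w^o=\arg\min_{w\in\mathcal R(\mathcal U)}J(w),\qquad J(w)\triangleq\sum_{k=1}^NJ_k(w_k),\tag{1}$$

where $\mathcal U$ has $P$ orthonormal columns, $1\le P<M$. Each agent takes a stochastic gradient step and then combines the results from its neighborhood $\mathcal N_k$:

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\widehat{\nabla J_k}(\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_{\ell\in\mathcal N_k}[\mathcal A_i]_{k\ell}\,\boldsymbol\psi_{\ell,i}.\tag{2}$$

The main theorem of [1] takes $\mathcal A_i=\mathcal A$ constant and assumes

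$$\lim_{i\to\infty}\mathcal A^i=\mathcal P\triangleq\mathcal U\mathcal U^\top,\qquad[\mathcal A]_{k\ell}=0\ \text{ for }\ell\notin\mathcal N_k.\tag{3}$$

Under conditions on the costs and the gradient noise, it concludes that

$$\limsup_{i\to\infty}\mathbb E\|w^o-\boldsymbol w_i\|^2=O(\mu).\tag{4}$$

Condition (3), which goes back to [3], restricts the topology. When it cannot be met, the remedy in [1]–[3] is to add links. Later work has computed the constant in (4) [2], removed the bias [4]–[6], and compressed the messages [7], [8], while continuing to assume a matrix as in (3). Finer analyses such as [9], [10] concern consensus, where (3) can be met on any connected graph.

A separate literature studies the computation of a linear map of fixed data. Projection filters have feasibility conditions of their own [11], whereas products of different local matrices realize very general maps [12], [13]. The closest work to ours is that of Michalowsky, Gharesifard, and Ebenbauer [14]. They use Lie brackets of oscillating local interactions to emulate missing links in deterministic, continuous-time primal–dual dynamics. To our knowledge, the accuracy attainable by (2) when (3) is infeasible has not been determined.

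We address this question in three steps. Theorem 1 extends the theorem of [1] to periodic weights that preserve the subspace only over a whole period. Theorem 2 constructs such weights for every strongly connected network and every subspace. Theorem 3 gives lower bounds for all deterministic weight sequences, periodic or not.

Besides the bracket mechanism of [12], [14], we borrow the use of time-varying gains to overcome decentralization constraints [15], and of nested commutators to compute without scratch memory [16]. Theorem 1 follows the two-component error decomposition of [1]. The converse is related in spirit to complexity estimates for motion planning [17].

**Notation:** Random quantities are in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $O(\cdot)$, $o(\cdot)$, and $\asymp$ refer to $\mu\to0$. Their constants, and generic constants $C$, may depend on the network, the subspace, the costs, and the noise bounds, but not on $\mu$ or on time. Data are real. Complex data are covered by stacking real and imaginary parts.

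## II. Distributed inference with time-varying combination policies

The network is a strongly connected directed graph. We write $\ell\in\mathcal N_k$ if $k$ receives from $\ell$, and we always include $k\in\mathcal N_k$. Let $d(k,\ell)$ be the number of hops from $\ell$ to $k$, and let $\mathcal N_k^r=\{\ell:d(k,\ell)\le r\}$. A block matrix has *reach* $r$ if its $(k,\ell)$-th block vanishes whenever $d(k,\ell)>r$. Reaches add under multiplication.

A *policy* is a deterministic sequence $\mathcal A_1,\mathcal A_2,\dots$ of matrices of reach one. It may depend on the graph, on $\mathcal U$, and on $\mu$, but not on the costs or the data.

The attainable accuracy depends on how far an agent must look to detect a violation of the constraint. A *check* is a vector $c$ with $c^\top\mathcal U=0$. It *involves* agent $\ell$ if its block $c_\ell$ is nonzero. For $r\ge1$, form the directed graph with an arc $\ell\to k$ whenever some check supported in $\mathcal N_k^r$ involves $\ell$. Loops are allowed. We call the strongly connected components of this graph *classes*, and we call $r$ *sufficient* if

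- $\mathcal P$ is block diagonal with respect to the classes, and
- every class that supports a nonzero check contains a loop.

The *depth* $\lambda$ is the least integer $j\ge0$ for which $2^j$ is sufficient. At radius $2^\lambda$, let $\mathcal C_k$ be the space of checks supported in the intersection of $\mathcal N_k^{2^\lambda}$ with the class of $k$. We speak of the *spanning case* when $\sum_k\mathcal C_k=\mathcal R(\mathcal U)^\perp$.

Finally, $\mathcal U$ is in *general position* if any $P$ of its rows are linearly independent. This holds for almost every subspace.

**Lemma 1** *(Properties of the depth).*

*(a) We have $\lambda\le\lceil\log_2\max_{k,\ell}d(k,\ell)\rceil$.*

*(b) If some matrix satisfies (3), then $\lambda=0$.*

*(c) If $\mathcal U$ is in general position, then*

$$\lambda=\min\{j\ge0:\ M_k(2^j)>P\text{ for all }k\},\qquad M_k(r)\triangleq\sum_{\ell\in\mathcal N_k^r}M_\ell.\tag{5}$$

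*Proof:* See Appendix A. ∎

**Remark 1.** (Depth zero is strictly weaker than (3)). Join two cliques of $n$ scalar agents by one undirected edge, and take $\mathcal U$ in general position with $3\le P<n$. Then $\lambda=0$ by (5). Under (3), the rows of $\mathcal A-I$ would be checks supported in neighborhoods, and they would span a space of dimension $2n-P$. However, all such checks together span at most $2(n+1-P)<2n-P$ dimensions. Hence (3) is infeasible. ∎

## III. Stability analysis

### A. Modeling conditions

**Assumption 1** *(Costs). The gradient $\nabla J$ is $\delta$-Lipschitz, and $s\mapsto J(\mathcal Us)$ is $\nu$-strongly convex with $\nu>0$.*

**Assumption 2** *(Gradient noise). Let $\mathcal F_i$ be generated by the iterates up to time $i$, and let $\mathbb E\|\boldsymbol w_0\|^2<\infty$. The noise $\boldsymbol s_i=\nabla J(\boldsymbol w_{i-1})-\widehat{\nabla J}(\boldsymbol w_{i-1})$ satisfies*

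$$\mathbb E[\boldsymbol s_i|\mathcal F_{i-1}]=0,\qquad\mathbb E[\|\boldsymbol s_i\|^2|\mathcal F_{i-1}]\le\beta^2\|\boldsymbol w_{i-1}\|^2+\sigma^2.\tag{6}$$

Both assumptions follow from those of [1]. The individual costs need not be convex or twice differentiable, and the noise may be correlated across agents.

### B. Network recursion over one period

With $\Phi_{i,i}=I$, define

$$\Phi_{i,j}=\mathcal A_i\cdots\mathcal A_{j+1},\qquad D_i=\sum_{j=0}^{i-1}\Phi_{i,j},\qquad\theta_i=\|\Phi_{i,0}\,\mathcal U-\mathcal U\|.\tag{7}$$

Iterating (2) gives

$$\boldsymbol w_i=\Phi_{i,0}\boldsymbol w_0+\boldsymbol\xi_i,\qquad\boldsymbol\xi_i=-\mu\sum_{j<i}\Phi_{i,j}\big(\nabla J(\boldsymbol w_j)-\boldsymbol s_{j+1}\big).\tag{8}$$

The *drift* $D_i$ describes the response to a constant gradient. It must be controlled because $\nabla J(w^o)$ is generally nonzero. The next assumption replaces (3), and it allows some of the matrices $\Phi_{i,j}$ to grow without bound as $\mu\to0$.

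**Assumption 3** *(Policy). The policy has period $T=T(\mu)$. There is $\varepsilon=\varepsilon(\mu)\to0$, with $\varepsilon\ge\sqrt\mu$ and $\mu T\asymp\varepsilon$, such that, uniformly in $0\le j\le i\le T$,*

$$\Phi_{T,0}\,\mathcal U=\mathcal U,\qquad\|\Phi_{T,0}-\mathcal P\|\le\tfrac12,\tag{9a}$$

$$\mathcal U^\top\Phi_{T,0}=\mathcal U^\top+O(\varepsilon),\qquad\mathcal U^\top D_T=T\mathcal U^\top+O(\varepsilon T),\tag{9b}$$

$$\Phi_{i,0}=O(1),\qquad\mathcal U^\top\Phi_{T,j}=O(1),\qquad D_i=O(T),\tag{9c}$$

$$\mu\sum_{j<i}\|\Phi_{i,j}\|=o(1),\qquad\mu^2\sum_{j<i}\|\Phi_{i,j}\|^2=O(\varepsilon^2),\tag{9d}$$

$$\sum_{j<T}\theta_j=O(\varepsilon T),\qquad\mu\sum_{j<i}\|\Phi_{i,j}\|\theta_j=O(\varepsilon).\tag{9e}$$

### C. Mean-square-error stability

**Theorem 1** *(Stability under periodic policies). Under Assumptions 1–3, for all sufficiently small $\mu$ and all $0\le i\le T$,*

$$\limsup_{p\to\infty}\mathbb E\|w^o-\boldsymbol w_{pT+i}\|^2\le C(\varepsilon^2+\theta_i^2).\tag{10}$$

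*Proof:* See Appendix B. ∎

A constant matrix satisfying (3) has bounded powers, with $\mathcal A\mathcal U=\mathcal U$ and $\mathcal U^\top\mathcal A=\mathcal U^\top$. It therefore satisfies Assumption 3 with $\varepsilon=\sqrt\mu$, $T=\lceil\mu^{-1/2}\rceil$, and $\theta_i=0$. Thus Theorem 1 contains the main theorem of [1]. Unlike (3), Assumption 3 can always be met.

**Theorem 2** *(Stability over arbitrary networks). Fix any strongly connected network and any $\mathcal U$. For each statement below there is a periodic policy, with entries bounded uniformly in $\mu$, for which the statement holds whenever Assumptions 1 and 2 hold and $\mu$ is sufficiently small.*

*(a) The period is $T=\lceil\mu^{-1/2}\rceil$, and the left side of (10) is $O(\mu)$ for all but $O(1)$ values of $i$.*

*(b) With no iterations excluded,*

$$\limsup_{i\to\infty}\mathbb E\|w^o-\boldsymbol w_i\|^2=\begin{cases}O(\mu),&\lambda=0,\\ O\big((\mu\log\frac1\mu)^{2/(\lambda+2)}\big),&\lambda\ge1.\end{cases}\tag{11}$$

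*In the spanning case, the logarithm can be omitted.*

*Proof:* See Appendix C. ∎

The exponent in (11) arises as follows. An agent can relay information by perturbing its own estimate by $O(\varepsilon)$ and later undoing the perturbation. Each doubling of the relay distance costs a factor $1/\varepsilon$ in time. For $\lambda\ge1$, a full correction over distance $2^\lambda$ then takes about $\varepsilon^{-\lambda-1}$ iterations. The gradient displacement during that time is about $\mu\varepsilon^{-\lambda-1}$, which equals $\varepsilon$ when $\varepsilon^{\lambda+2}=\mu$.

### D. Limits of performance

Consider $M$ test problems with $J(w)=\frac12\|w-x\|^2$, where $x$ ranges over the standard basis $e_1,\dots,e_M$. Take $\boldsymbol w_0=0$ and independent standard Gaussian noise. These problems satisfy our assumptions, as well as the cost and noise assumptions of [1], and $w^o=\mathcal Px$. Define the *error of a policy* as

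$$\max_{x\in\{e_1,\dots,e_M\}}\ \limsup_{i\to\infty}\mathbb E\|\mathcal Px-\boldsymbol w_i\|^2.\tag{12}$$

Let $\mathcal E(\mu)$ be its infimum over all policies, including aperiodic and unbounded ones.

**Theorem 3** *(Lower bounds). Let $\kappa\ge1$ be an integer. There is $\gamma>0$ such that the following hold for all sufficiently small $\mu$.*

*(a) In all cases, $\mathcal E(\mu)\ge\gamma\mu$.*

*(b) If none of the sets $\mathcal N_k^{2^{\kappa-1}}$ supports a nonzero check, then $\mathcal E(\mu)\ge\gamma\mu^{2/(\kappa+2)}$. Moreover, every constant policy, even one tuned to $\mu$, has error at least $\gamma$.*

*(c) If some agent $k$ is involved in a check, but $\mathcal N_k^{2^{\kappa-1}}$ supports no nonzero check, then $\mathcal E(\mu)\ge\gamma\mu^{2/(\kappa+1)}$.*

*Proof:* See Appendix D. ∎

**Corollary 1** *(Optimal exponent). Let $\mathcal U$ be in general position. Suppose $M_k(r)$ does not depend on $k$, as on any vertex-transitive network with equal block sizes. Then*

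$$\lim_{\mu\to0}\frac{\log\mathcal E(\mu)}{\log\mu}=\frac2{\lambda+2}.$$

*On an arbitrary network, all limit points of this ratio lie between $2/(\lambda+2)$ and $\min\{1,2/(\lambda+1)\}$.*

*Proof:* The upper bound on $\mathcal E$ is (11). For the lower bound, use Theorem 3(a) if $\lambda=0$. Otherwise, (5) gives $M_k(2^{\lambda-1})\le P$ for some $k$, and for every $k$ when $M_k(r)$ is independent of $k$. Apply Theorem 3(c) or 3(b), respectively, with $\kappa=\lambda$. ∎

## IV. Distributed inference under smoothness over a ring

Consider an undirected ring of scalar agents, with $\mathcal U$ in general position and $2\le P<N$. Here $M_k(r)=\min\{N,2r+1\}$, so $\lambda=\lceil\log_2P\rceil-1$.

Each window $\{k,\dots,k+P\}$, $1\le k\le N-P$, lies in a ball of radius $2^\lambda$ and supports a check involving all its agents. These $N-P$ checks are in echelon form and hence independent. We are therefore in the spanning case, and Theorems 2 and 3 give

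$$\mathcal E(\mu)\asymp\mu^{2/(1+\lceil\log_2P\rceil)}.\tag{13}$$

The smoothness model of [1, Remark 4] takes the columns of $\mathcal U$ to be the lowest Laplacian eigenvectors. For $P=2b+1$, they span the sampled trigonometric polynomials of degree at most $b$. A nonzero polynomial of this kind has at most $2b$ zeros per period, so $\mathcal U$ is in general position and (13) applies.

For $P\ge3$, no neighborhood supports a nonzero check. Theorem 3(b) then shows that constant weights cannot even drive the error to zero.

| Dimension $P$ | Best constant policy | Best policy |
|---|---|---|
| 3 | $\Theta(1)$ | $\Theta(\mu^{2/3})$ |
| 5, 7 | $\Theta(1)$ | $\Theta(\mu^{1/2})$ |
| 9, 11, 13, 15 | $\Theta(1)$ | $\Theta(\mu^{2/5})$ |

## V. Conclusion

With periodic weights, strategy (2) solves problem (1) to arbitrary accuracy on every strongly connected network. The $O(\mu)$ guarantee extends to all networks of depth zero, and to all but a vanishing fraction of the iterations on the others. For generic subspaces on vertex-transitive networks, the best exponent valid at every iteration is $2/(\lambda+2)$.

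We have not closed the gap in Corollary 1 for irregular networks, or decided whether the logarithm in (11) is needed. The policies are designed offline and require a common clock, and we have not tracked how the constants grow with the network. The converse concerns (2) with deterministic weights. It does not cover algorithms that keep additional variables, such as a copy of all $P$ subspace coordinates at each agent.

## Appendix A: Proof of Lemma 1

(a) Let $r$ be at least the diameter. The agents involved in some check form one class, with loops. The other agents have no outgoing arcs, and $I-\mathcal P$ vanishes on their rows and columns. Hence $r$ is sufficient.

(b) Each row of $\mathcal A-I$ belonging to agent $k$ is a check supported in $\mathcal N_k$. Thus $[\mathcal A-I]_{k\ell}\ne0$ implies $\ell\to k$ at radius one. In a topological order of the classes, $\mathcal A$ is block triangular, and so is $\mathcal P=\lim\mathcal A^i$. Being symmetric, $\mathcal P$ is block diagonal.

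If a class $K$ supports a nonzero check, the powers of the diagonal block $\mathcal A_K$ converge to a singular matrix. Its eigenvalues lie in the closed unit disc, with at least one in the interior. Hence $\mathrm{Tr}(\mathcal A_K-I)<0$, which forces a loop in $K$.

(c) A set of at most $P$ coordinates supports no nonzero check. Any $P+1$ coordinates support a check that is nonzero on each of them. If $M_k(r)>P$ for all $k$, the arcs therefore include all network links and all loops, and $r$ is sufficient. If $M_k(r)\le P$, then $\{k\}$ is a class without a loop. Were $r$ sufficient, no check could involve $k$, contradicting $M>P$. ∎

## Appendix B: Proof of Theorem 1

Write $|\boldsymbol a|=(\mathbb E\|\boldsymbol a\|^2)^{1/2}$. All iterates have finite second moments, by induction. Consider one period and relabel its initial time as $0$. Set

$$\boldsymbol v=\mathcal P\boldsymbol w_0,\qquad x=|\boldsymbol v-w^o|,\qquad y=|\boldsymbol w_0-\boldsymbol v|,\qquad z=\max_{i\le T}|\boldsymbol\xi_i|.$$

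Let $x_+,y_+$ be the values of $x,y$ for the next period. Put $h=\mu T\asymp\varepsilon$ and $\eta=\varepsilon+\max_i\mu\sum_{j<i}\|\Phi_{i,j}\|=o(1)$. By (8) and (9c), $\theta_i=O(1)$ and

$$|\boldsymbol w_i-\boldsymbol v|\le C\theta_i(1+x)+Cy+z.\tag{14}$$

With $b=\nabla J(w^o)$, we have

$$\boldsymbol\xi_i=-\mu D_ib-\mu\sum_{j<i}\Phi_{i,j}(\nabla J(\boldsymbol w_j)-b)+\mu\sum_{j<i}\Phi_{i,j}\boldsymbol s_{j+1}.$$

The terms of the last sum are orthogonal in mean square, because (2) makes $\mathcal A_{j+1}\boldsymbol s_{j+1}$ measurable with respect to $\mathcal F_{j+1}$. Bounding the three parts by (6), (9c)–(9e), and (14) gives

$$z\le C\varepsilon+C\big[\varepsilon(1+x)+\eta(x+y+z)\big]+C\varepsilon(1+x+y+z).$$

For small $\mu$, it follows that

$$z\le C\varepsilon+C\eta(x+y).\tag{15}$$

By (9a), $y_+\le y/2+z$. Consequently,

$$y_+^2\le\tfrac12y^2+C\eta^2x^2+C\varepsilon^2.\tag{16}$$

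For the component in the subspace, write $\mathcal U^\top(\boldsymbol w_T-w^o)=\boldsymbol a+\boldsymbol n+\boldsymbol r$, where

$$\boldsymbol a=\mathcal U^\top(\boldsymbol v-w^o)-h\,\mathcal U^\top\nabla J(\boldsymbol v),\qquad\boldsymbol n=\mu\sum_{j<T}\mathcal U^\top\Phi_{T,j}\boldsymbol s_{j+1},$$

$$\begin{aligned}\boldsymbol r={}&\mathcal U^\top\Phi_{T,0}(\boldsymbol w_0-\boldsymbol v)-\mu(\mathcal U^\top D_T-T\mathcal U^\top)\nabla J(\boldsymbol v)\\&-\mu\sum_{j<T}\mathcal U^\top\Phi_{T,j}\big(\nabla J(\boldsymbol w_j)-\nabla J(\boldsymbol v)\big).\end{aligned}$$

The vector $\boldsymbol a$ is the error after a gradient step on $J(\mathcal U\,\cdot)$, so $|\boldsymbol a|\le(1-\nu h)x$ for $h\le1/\delta$. It is $\mathcal F_0$-measurable and hence orthogonal to $\boldsymbol n$. Since $\mu\le\varepsilon^2$, we have $|\boldsymbol n|^2\le Ch\varepsilon^2(1+x^2+y^2)$. By (9b), (9c), (9e), (14), and (15),

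$$|\boldsymbol r|\le C\varepsilon y+Ch\big[\varepsilon(1+x)+y+z\big]\le Ch(\varepsilon+y+\eta x).$$

Convexity of the squared norm now gives, for small $\mu$ and a constant $C_1>0$,

$$x_+^2\le\frac{|\boldsymbol a|^2+|\boldsymbol n|^2}{1-\nu h}+\frac{|\boldsymbol r|^2}{\nu h}\le\Big(1-\frac{\nu h}2\Big)x^2+C_1h(y^2+\varepsilon^2).\tag{17}$$

By (16) and (17), $V=x^2+4C_1hy^2$ satisfies $V_+\le(1-\nu h/4)V+Ch\varepsilon^2$. Over successive periods, therefore, $\limsup x=O(\varepsilon)$. The same bound follows for $y$ from (16), and for $z$ from (15). Substitution in (14) proves (10). ∎

## Appendix C: Proof of Theorem 2

A *word* is a finite sequence of matrices of reach one. A word of length $t$ has transition matrices $\Phi_{i,j}$, *product* $\Phi_{t,0}$, and *drift* $D_t$, as in (7). If a word with product and drift $(\Phi',D')$ is followed by one with $(\Phi'',D'')$, the result has

$$\Phi=\Phi''\Phi',\qquad D=\Phi''D'+D''.\tag{18}$$

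For distinct scalar coordinates $u,v$, let $E_{uv}(\alpha)=I+\alpha e_ue_v^\top$. For distinct $u,p,v$,

$$E_{up}(\alpha)E_{pv}(\alpha')E_{up}(-\alpha)E_{pv}(-\alpha')=E_{uv}(\alpha\alpha').\tag{19}$$

**Part (a).** By (19) and strong connectivity, every $E_{uv}(\alpha)$ is the product of a word. So is every diagonal matrix. By Gaussian elimination, $\mathcal P$ is the product of a word of some fixed length $L$ (compare [12], [13]). Append identity matrices until the length is $T=\lceil\mu^{-1/2}\rceil$.

All transition matrices are bounded, $\theta_i=0$ for $L\le i\le T$, and $D_T=TI+O(1)$. Assumption 3 holds with $\varepsilon=\sqrt\mu$, and Theorem 1 applies.

**Part (b).** For a positive integer $m$, set $\varepsilon=2^{-m}$ and

$$n=\begin{cases}1,&\lambda=0,\\ \varepsilon^{-\lambda-1},&\lambda\ge1,\end{cases}\qquad\tau=\begin{cases}\varepsilon^{-1}+n,&\text{in the spanning case},\\ \varepsilon^{-1}+nm,&\text{otherwise}.\end{cases}\tag{20}$$

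Choose the largest $m$ with $\mu\tau\le\varepsilon$. Then $\mu\tau\asymp\varepsilon$ and $\varepsilon\ge\sqrt\mu$, and $\varepsilon^2$ has the order claimed in the theorem. It suffices to construct a period of length $T\asymp\tau$ that satisfies Assumption 3 with $\theta_i=O(\varepsilon)$.

### 1) Relaying over long distances

*Suppose distinct coordinates $u,v$ belong to agents $k,\ell$ with $d(k,\ell)\le2^j$, and $\alpha=O(\varepsilon)$. Then $E_{uv}(\alpha)$ is the product of a word of length $O(\varepsilon^{-j})$ whose transition matrices are all $I+O(\varepsilon)$.*

If $d(k,\ell)\le1$, one step suffices. Otherwise, take a coordinate $p$ of a middle agent on a shortest path. By induction on $j$, identity (19) with $\alpha'=\varepsilon$ realizes $E_{uv}(\alpha\varepsilon)$ in $O(\varepsilon^{1-j})$ steps. Repeat this word $1/\varepsilon$ times.

After any number of complete repetitions, the product is $E_{uv}(O(\varepsilon))$. An incomplete repetition contributes a factor $I+O(\varepsilon)$. Thus all partial products, and hence their quotients, are $I+O(\varepsilon)$.

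### 2) The group generated by nearby checks

Fix a class $K$ that supports a nonzero check. Let $\mathbb R^K$ denote the vectors supported in $K$, and set

$$\mathcal C=\sum_{k\in K}\mathcal C_k,\qquad\mathfrak A=\mathrm{span}\{ac^\top:a\in\mathbb R^K,\ c\in\mathcal C\}.$$

The space $\mathfrak A$ is closed under multiplication, and $\mathfrak A\,\mathcal U=0$. Since $\mathcal P$ is block diagonal, the restriction of a check to $K$ is a check. Each arc $\ell\to k$ inside $K$ is therefore witnessed by a member of $\mathcal C_k$.

Call $ac^\top$ a *generator* if $a\in\mathbb R^{\{k\}}$ and $c\in\mathcal C_k$ for some $k\in K$. We claim that the Lie algebra $\mathfrak g$ generated by these matrices equals $\mathfrak A$.

Let $c\in\mathcal C_{k_0}$ witness a loop at $k_0$. The space $S=\{a\in\mathbb R^K:ac^\top\in\mathfrak g\}$ contains $\mathbb R^{\{k_0\}}$. Suppose it contains $\mathbb R^{\{\ell\}}$, and let $c'\in\mathcal C_k$ witness an arc $\ell\to k$ in $K$. Neither $c$ nor $c'$ annihilates $S$, so some $a\in S$ has $c^\top a=1$ and $c'^\top a\ne0$. For $Z=ac^\top$ and $Z'=a'c'^\top$ with $a'\in\mathbb R^{\{k\}}$,

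$$[Z,[Z,Z']]-[Z,Z']=2(c'^\top a)\big(a'-(c^\top a')a\big)c^\top.$$

Hence $a'\in S$. Following the arcs forward gives $S=\mathbb R^K$.

Next, suppose a check $c\in\mathcal C$ satisfies $\mathbb R^Kc^\top\subset\mathfrak g$ and involves $\ell$. Choose $a'\in\mathbb R^{\{\ell\}}$ with $c^\top a'=1$. For all $a\in\mathbb R^K$ and $c'\in\mathcal C_\ell$,

$$[ac^\top,a'c'^\top]=ac'^\top-(c'^\top a)a'c^\top,$$

so $\mathbb R^Kc'^\top\subset\mathfrak g$. Starting at $k_0$ and following the arcs backward proves the claim.

We use the following standard fact [18]: if $Z_1,\dots,Z_p$ generate the Lie algebra of a connected Lie group, every element of the group is a finite product of factors $\exp(tZ_s)$ with $t\in\mathbb R$. Let $\mathcal G$ be the identity component of the group of invertible matrices in $I+\mathfrak A$. Every member of $\mathcal G$ is then a finite product of exponentials of generators.

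The group $\mathcal G$ contains $I+ac^\top$ whenever $a\in\mathbb R^K$, $c\in\mathcal C$, and $c^\top a>-1$. It also contains every map that fixes $\mathcal C^\perp$ pointwise and acts on $\mathcal C$ with positive determinant.

Every agent of $K$ has an outgoing arc inside $K$. Hence a generic $c\in\mathcal C$ involves all agents of $K$. If $\dim\mathcal C=1$, this forces $K\subset\mathcal N_{k_0}^{2^\lambda}$, and $\mathcal C$ then contains all checks supported in $K$.

Let $Y=I$ if $\dim\mathcal C=1$, and let $Y$ be the orthogonal projector onto $\mathcal C^\perp$ otherwise. In both cases $\mathcal U^\top Y=\mathcal U^\top$ and $Y\in\mathrm{conv}\,\mathcal G$. To see the latter when $\dim\mathcal C\ge2$, average the diagonal sign matrices of determinant one in an orthonormal basis of $\mathcal C$.

Since $\mathcal G$ is open in $I+\mathfrak A$, so is its convex hull. We can therefore fix $g_1,\dots,g_p\in\mathcal G$ whose convex hull contains a neighborhood of $Y$ in $I+\mathfrak A$.

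### 3) Controlling the drift

Call a word *tame* if its transition matrices are $O(1)$ and lie within $O(\varepsilon)$ of $I+\mathfrak A$. A concatenation of boundedly many tame words is tame. A tame word of length $t$ satisfies $\Phi_{i,j}\mathcal U=\mathcal U+O(\varepsilon)$ and

$$D_t=tY+Z+O(\varepsilon t)\quad\text{for some }Z\in\mathfrak A\text{ with }Z=O(t).\tag{21}$$

*Each fixed $g\in\mathcal G$ is the product of a tame word of length $O(n)$.* It suffices to treat $g=\exp(ac^\top)$ for a generator at agent $k$. If $\lambda=0$, this matrix has reach one. Otherwise, split $c=c'+c''$, where $c'$ is the part on agent $k$. For some $\alpha=O(\varepsilon)$,

$$\exp(\varepsilon ac^\top)=I+\alpha ac^\top=(I+\alpha ac''^\top)(I+\alpha ac'^\top).$$

The right factor is block diagonal. The left factor is a product of boundedly many matrices covered by Step 1 with $j=\lambda$. Repeating the resulting word $1/\varepsilon$ times realizes $g$ in $O(\varepsilon^{-\lambda-1})$ steps. Every transition matrix equals $\exp(sac^\top)+O(\varepsilon)$ for some $s\in[0,1]$, so the word is tame.

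*For every $Z\in\mathfrak A$, there is a tame word with product $I$, length $t=O(n+\|Z\|)$, and drift*

$$tY+Z+O(\varepsilon n+1).\tag{22}$$

To construct it, use for each $s=1,\dots,p$ a word for $g_s^{-1}$, then $t_s$ identity matrices, then a word for $g_s$. By (18) and (21), the total length is $t=O(n)+\sum_st_s$, and the drift is

$$tY+Z_0+\sum_st_s(g_s-Y)+O(\varepsilon n).$$

Here $Z_0\in\mathfrak A$ is $O(n)$ and does not depend on the $t_s$. By the choice of the $g_s$, the equation $\sum_st_s(g_s-Y)=Z-Z_0$ has a nonnegative solution of size $O(n+\|Z\|)$. Rounding it to integers proves (22).

Appending such a word cancels the term $Z$ in (21). Each fixed $g\in\mathcal G$ is thus the product of a tame word of length $t=O(n)$ with drift $tY+O(\varepsilon n+1)$. We call this word *balanced*.

### 4) Segments

Call a word of length $t=O(\tau)$ a *segment* if, uniformly in $j\le i\le t$,

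$$\begin{gathered}\Phi_{t,0}\mathcal U=\mathcal U,\qquad\theta_i=O(\varepsilon),\qquad\Phi_{i,0}=O(1),\qquad D_i=O(\tau),\\ \mathcal U^\top\Phi_{t,0}=\mathcal U^\top+O(\varepsilon),\qquad\mathcal U^\top\Phi_{t,j}=O(1),\qquad\mathcal U^\top D_t=t\,\mathcal U^\top+O(\varepsilon\tau),\\ \Phi_{i,j}=O(1/\varepsilon),\qquad\sum_{j<i}\|\Phi_{i,j}\|^a=O(\tau+n\varepsilon^{-a})\quad(a=1,2).\end{gathered}\tag{23}$$

Two segments concatenate to a segment. Indeed, a transition across their boundary is $\Phi''_{i,0}\Phi'_{t',j}$, whose left factor is bounded. Replacing $\mathcal U^\top\Phi''_{t'',0}$ by $\mathcal U^\top$ costs $O(1)$ when it multiplies a transition matrix, and $O(\varepsilon\tau)$ when it multiplies a drift. The conditions then follow from (18).

A run of $\tau$ identity matrices is a segment. So is a balanced word for any fixed $g\in\mathcal G$ with $\mathcal U^\top g=\mathcal U^\top$.

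### 5) Reaching the remaining checks

Suppose $\mathcal C$ does not contain all checks supported in $K$, so that $\dim\mathcal C\ge2$. Fix a unit vector $c\in\mathcal C$ involving every agent of $K$.

*For each fixed check $q\in\mathbb R^K$ with $q\perp c$, there is a segment with product $I+cq^\top+O(\varepsilon)$.*

Let $X$ be block diagonal, with blocks $c_\ell q_\ell^\top/\|c_\ell\|^2$ for $\ell\in K$ and zero elsewhere. Then $c^\top X=q^\top$. Put

$$\Psi=I+\varepsilon X,\qquad\Lambda=I+cc^\top,\qquad\text{so that}\qquad\Lambda^s=I+(2^s-1)cc^\top.$$

Let $\omega_\pm$ be balanced words for $\Lambda^{\pm1}$, with lengths $t_\pm$ and drifts $D_\pm$. Since $c^\top Y=0$, we have $c^\top D_\pm=O(\varepsilon n+1)$. Consider the word consisting, in time order, of $m$ copies of $\omega_-$, the matrix $\Psi$, $m$ copies of $\omega_+$, and the matrix $\Psi^{-1}$.

*Product.* Since $\varepsilon\Lambda^m=cc^\top+O(\varepsilon)$ and $\Lambda^{-m}=I-cc^\top+O(\varepsilon)$,

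$$\Psi^{-1}\Lambda^m\Psi\Lambda^{-m}=I+cq^\top+O(\varepsilon).$$

Moreover, $c^\top\Psi\,\mathcal U=0$, so $\Lambda^s\Psi\,\mathcal U=\Psi\,\mathcal U$. The product therefore fixes $\mathcal U$ exactly, and $\theta_i=O(\varepsilon)$ throughout.

*Transitions.* For $0\le s,s'\le m$, we have $\Lambda^s\Psi\Lambda^{-s'}=\Lambda^{s-s'}+O(1)$. Incomplete copies of $\omega_\pm$ contribute at most two bounded factors to any transition. Hence a transition starting in the $u$-th copy of $\omega_-$ is $O(2^u)$, and one starting in the $u$-th copy of $\omega_+$ is $O(2^{m-u})$.

This gives $\Phi_{i,0}=O(1)$ and, by geometric summation, the last line of (23). Also, $\mathcal U^\top\Psi^{-1}\Lambda^s=\mathcal U^\top+O(\varepsilon2^s)$, which gives $\mathcal U^\top\Phi_{t,j}=O(1)$.

*Drift.* During the copies of $\omega_-$, the drift is $O(nm)$. At their end it is $D'=\sum_{s=0}^{m-1}\Lambda^{-s}D_-$, and $c^\top D'=O(\varepsilon n+1)$. After $\Psi$ it is $D''=\Psi(D'+I)$, and $c^\top D''=O(\varepsilon\tau)$. After $u\le m$ copies of $\omega_+$ it is

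$$\Lambda^uD''+\sum_{s=0}^{u-1}\Lambda^sD_+=O\big(nm+2^u\varepsilon\tau+2^u(\varepsilon n+1)\big)=O(\tau).$$

By (18), the same bound holds at intermediate times and after $\Psi^{-1}$. Since $\mathcal U^\top\Lambda=\mathcal U^\top$ and $\Psi^{\pm1}=I+O(\varepsilon)$, the final drift satisfies

$$\mathcal U^\top D_t=m\,\mathcal U^\top(D_++D_-)+O(\varepsilon\tau).$$

By (21), $D_++D_-=(t_++t_-)Y+Z+O(\varepsilon n)$ for some $Z\in\mathfrak A$ of size $O(n)$. Append the word (22) for $-mZ$. It is tame, with length $O(nm)$ and product $I$, so it preserves the bounds above. For the new total length $t$, it gives $\mathcal U^\top D_t=t\,\mathcal U^\top+O(\varepsilon\tau)$. We have obtained a segment.

### 6) Assembling the period

Let $G_K$ multiply the checks supported in $K$ by $1/4$ and fix their orthogonal complement. If these checks all lie in $\mathcal C$, then $G_K\in\mathcal G$, and a balanced word for it is a segment.

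Otherwise, extend $c$ to an orthonormal basis $c,q_1,q_2,\dots$ of these checks. By (19) and Gaussian elimination, the matrices $I+\alpha cq_s^\top$ and $I+\alpha q_sc^\top$ generate all maps of determinant one on this space. Hence $G_K$ is a fixed finite product of such matrices and one matrix $I+\alpha cc^\top$ with $\alpha>-1$. Step 5 supplies segments for the first type, and balanced words supply segments for the other two. Their concatenation has product $G_K+O(\varepsilon)$.

Concatenate these segments over all classes that support a nonzero check, and append $\tau$ identity matrices. The result is a segment of length $T\asymp\tau$, with bounded entries and product

$$\mathcal P+\tfrac14(I-\mathcal P)+O(\varepsilon).$$

Conditions (9a)–(9c) follow. In the spanning case, all transitions are bounded, so (9d) is immediate. Otherwise, (23) and $\mu\tau\asymp\varepsilon$ give

$$\mu\sum_{j<i}\|\Phi_{i,j}\|=O\Big(\varepsilon+\frac n\tau\Big),\qquad\mu^2\sum_{j<i}\|\Phi_{i,j}\|^2=O\Big(\mu\varepsilon+\frac n{\tau^2}\Big).$$

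Here $n/\tau\le1/m\to0$. Also $n/\tau^2\le\varepsilon^2$, because $n=1$ and $\tau\ge1/\varepsilon$ when $\lambda=0$, while $\tau\ge n\ge\varepsilon^{-2}$ when $\lambda\ge1$. This proves (9d). Finally, $\theta_i=O(\varepsilon)$ and (9d) give (9e). Theorem 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

We first construct a quantity that combination steps can change only very slowly. The following lemma does not require strong connectivity.

**Lemma 2** *(A slow variable). Consider a directed network, and let $\rho=2^{\kappa-1}$. Let $W_\star$ be a square matrix whose rows belonging to any one set $\mathcal N_\ell^\rho$ are linearly independent. Fix an agent $k$ and a vector $v$ such that $W_\star v$ vanishes on $\mathcal N_k^\rho$. There is a smooth map $\varphi$ defined near $W_\star$, with derivative $\Delta\mapsto[\Delta v]_k$ at $W_\star$, such that*

$$\|\varphi(\mathcal AW)-\varphi(W)\|\le C\varepsilon^{\kappa+1}\|Wv\|\tag{24}$$

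*whenever $\varepsilon$ is small, $\mathcal A$ has reach one, and both $W$ and $\mathcal AW$ are within $\varepsilon$ of $W_\star$.*

*Proof:* Assign a level to each block position according to its distance $d$. The level is $0$ if $d\le1$, it is $b$ if $2^{b-1}<d\le2^b$ with $1\le b<\kappa$, and it is $\kappa$ if $d>\rho$. Write $Z^{[b]}$ for the part of a matrix $Z$ at level $b$.

By hypothesis, $X\mapsto XW_\star$ is injective on matrices of reach $\rho$. Let $\mathcal Y$ be a linear complement of its image. For $X$ of reach $\rho$ and $Y\in\mathcal Y$, set

$$W=F(W_\star+Y),\qquad F=F_0F_1\cdots F_{\kappa-1},\qquad F_b=I+X^{[b]}.$$

The derivative at the origin is the isomorphism $(X,Y)\mapsto XW_\star+Y$. Thus $(X,Y)$ are smooth coordinates near $W_\star$, of size $O(\varepsilon)$. Define $\varphi(W)=[Yv]_k$. Its derivative is as stated, because $[XW_\star v]_k=0$.

Let primes denote the coordinates of $\mathcal AW$, and put $L=\mathcal A-I$. Injectivity gives $\|L\|\le C\|LW\|+C\varepsilon\|L\|$, so $L=O(\varepsilon)$. With $\Xi=\mathcal A-F'F^{-1}$, we have

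$$F'(Y'-Y)=\Xi W.\tag{25}$$

Writing $\Xi^<=\Xi-\Xi^{[\kappa]}$, we obtain

$$\|(Y'-Y)-\Xi^<W_\star\|\le C\big(\varepsilon\|Y'-Y\|+\varepsilon\|\Xi^<\|+\|\Xi^{[\kappa]}\|\big).$$

By the isomorphism above, the left side is at least a positive constant times $\|Y'-Y\|+\|\Xi^<\|$. For small $\varepsilon$, therefore,

$$\|\Xi\|\le C\|\Xi^{[\kappa]}\|.\tag{26}$$

Let $\Delta_b=F_b'-F_b$ and $\delta_b=\|\Delta_b\|$. Telescoping the product gives

$$L-\Xi=F'F^{-1}-I=\sum_{b<\kappa}F_0'\cdots F_{b-1}'\,\Delta_b\,F_b^{-1}\cdots F_0^{-1}.\tag{27}$$

Expand the inverses in Neumann series. The $b$-th summand is $\Delta_b$ plus terms containing $\Delta_b$ and $p\ge1$ other factors, each of size $O(\varepsilon)$ and reach $2^b$. Such a term has reach $(p+1)2^b$. It can contribute to a level $a>b$ only if $(p+1)2^b>2^{a-1}$, which forces $p\ge2^{a-b-1}\ge a-b$. Apart from $\Delta_b$ itself, the $b$-th summand therefore contributes $O(\varepsilon^{\max\{1,a-b\}}\delta_b)$ to level $a$.

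The matrix $L$ is supported on level zero. Level $\kappa$ of (27), together with (26), gives

$$\|\Xi\|\le C\sum_{b<\kappa}\varepsilon^{\kappa-b}\delta_b.\tag{28}$$

Using (28), each level $a<\kappa$ gives

$$\delta_a\le C\varepsilon\,\mathbf 1_{\{a=0\}}+C\sum_{b<\kappa}\varepsilon^{\max\{1,a-b\}}\delta_b.$$

Summing over levels, $S_a=\sum_{a\le b<\kappa}\delta_b$ satisfies

$$S_a\le C\varepsilon\,\mathbf 1_{\{a=0\}}+C\sum_{b<a}\varepsilon^{a-b}\delta_b+C\varepsilon S_a.$$

Induction on $a$ yields $S_a=O(\varepsilon^{a+1})$. Then (28) gives $\Xi=O(\varepsilon^{\kappa+1})$. Multiplying (25) by $v$ proves (24). ∎

We now prove the theorem. Put $\Theta_{i,j}=\mu(1-\mu)^{i-1-j}\Phi_{i,j}$. For the test problems,

$$\boldsymbol w_i=\sum_{j<i}\Theta_{i,j}(x+\boldsymbol s_{j+1}).$$

Hence $\mathbb E\boldsymbol w_i=W_ix$, where $W_0=0$ and

$$W_i=\mathcal A_i\widetilde W_i,\qquad\widetilde W_i=W_{i-1}+\mu(I-W_{i-1}).\tag{29}$$

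If a policy has error below $\varepsilon^2/M$, the bias–variance decomposition shows that, for all large $i$,

$$\|W_i-\mathcal P\|\le\varepsilon,\qquad\sum_{j<i}\|\Theta_{i,j}\|^2\le\varepsilon^2.\tag{30}$$

**Part (a).** Suppose (30) holds with $\varepsilon^2=\mu/100$. For large $i$ and $i-\lfloor1/\mu\rfloor\le j<i$,

$$W_i=\frac{1-\mu}\mu\,\Theta_{i,j}W_j+\sum_{p=j}^{i-1}\Theta_{i,p}.$$

The last sum has norm at most $1/10$ by Cauchy–Schwarz. Since $\|W_i\|\ge9/10$ and $\|W_j\|\le11/10$, we get $\|\Theta_{i,j}\|\ge\mu/2$. The sum of squares over these $j$ is at least $\mu/8$, contradicting (30).

In the remaining parts, we may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove. Part (a) gives $\mu=O(\varepsilon)$, so $\widetilde W_i=\mathcal P+O(\varepsilon)$ as well.

**Part (b).** The rows of $\mathcal P$ in a set of agents are independent exactly when that set supports no nonzero check. Apply Lemma 2 with $W_\star=\mathcal P$, a nonzero check $v$, and an agent $k$ that it involves. Both $W_{i-1}v$ and $\widetilde W_iv$ are $O(\varepsilon)$. Using the derivative of $\varphi$ for the adaptation step and (24) for the combination step, we find

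$$\varphi(W_i)-\varphi(W_{i-1})=\mu v_k+O(\mu\varepsilon)+O(\varepsilon^{\kappa+2}).$$

The sequence $\varphi(W_i)$ is bounded, so the time average of the left side tends to zero. Hence $\mu\le C\varepsilon^{\kappa+2}$, which is the claimed bound.

If $\mathcal A_i=I+L$ is constant, averaging (29) over a sufficiently long interval gives

$$L(\mathcal P+O(\varepsilon))=-\mu(I-\mathcal P+O(\varepsilon)).$$

Independence of the rows of $\mathcal P$ in each neighborhood forces $L=O(\mu)$. Multiplying by $v$ then gives $\mu\|v\|=O(\mu\varepsilon)$, which is impossible for small $\varepsilon$.

**Part (c).** Let $B=\mathcal N_k^\rho$, and let $q$ be a check with $q_k\ne0$. A subscript $B$ selects the rows belonging to $B$. The matrix $\mathcal P_B$ has a right inverse $G$. For $W=\mathcal P+O(\varepsilon)$, set

$$Z(W)=\begin{bmatrix}W_BG&W_Bq\\0&1\end{bmatrix}=I+O(\varepsilon).$$

Form an auxiliary network on $B$ and one new scalar agent $\ast$. Agents $\ell$ with $d(k,\ell)<\rho$ keep their neighborhoods. Those with $d(k,\ell)=\rho$ receive from everyone, and $\ast$ receives only from itself. In this network, $k$ is more than $\rho$ hops from $\ast$.

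The matrix $Z(W_i)Z(\widetilde W_i)^{-1}$ has reach one in the auxiliary network. Indeed, its rows for agents with $d(k,\ell)<\rho$ are given by those of $\mathcal A_i$, and its last row is $[\,0\ \ 1\,]$. Apply Lemma 2 with $W_\star=I$ and $v=e_\ast$. As before,

$$\varphi(Z(W_i))-\varphi(Z(W_{i-1}))=\mu q_k+O(\mu\varepsilon)+O(\varepsilon^{\kappa+1}).$$

Time averaging gives $\mu\le C\varepsilon^{\kappa+1}$. ∎
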